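\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pa}{\mathcal{P}(\alpha_0)}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Inconsistency of Kriging with Nonparametric Least Squares Estimates of Spatial Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial prediction is often carried out by fitting a covariance function to the empirical covariances by least squares and using the fit for kriging. A nonparametric mixture of Gaussian kernels is meant to protect the predictions from misspecification. We prove that this procedure is inconsistent under dense sampling, even when the mixture model is correct. Suppose that a field of Mat\'ern type is observed without error at $n$ lattice sites in a cube in $\R^d$, $d\ge2$. On an event of positive probability, the predictor grows exponentially in $n^{1/d}$ outside an arbitrarily small part of the domain. For smoothness above $1/2$, this event occurs whenever the centered field has a smaller mean square on the boundary than over the domain. The probability of that condition tends to $1/2$ as the correlation range shrinks. Even the best added nugget then gives no better than the square root of the optimal rate, up to logarithms. We also treat random designs and measurement error. The proof combines a monotonicity property of least squares mixtures with a Runge phenomenon that holds simultaneously for all nugget-free Gaussian mixtures with ranges in a fixed compact subinterval of $(0,\infty)$.
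\end{abstract}

\noindent\textbf{Keywords:} Spatial Covariance Estimation, Gaussian Scale Mixtures, Weighted Least Squares, Fixed-domain Asymptotics, Runge Phenomenon

\section{Introduction}

Maps of disease burden, population size and environmental exposure require predictions at locations without data. Kriging supplies such predictions once a covariance function has been chosen. A parametric choice may be wrong, so many authors instead fit a flexible mixture of valid kernels to the empirical covariances or semivariances by weighted least squares (WLS). The fit is positive definite by construction and is inexpensive to compute.

Siriwardana, Song, Bao and Berg (2026) fit mixtures of Gaussian kernels with a nugget, by WLS and by nonparametric maximum likelihood, to estimate the sizes of HIV key populations in Sub-Saharan Africa. Their WLS fit follows the empirical covariances. Its cross-validated mean squared prediction error, however, is about $7849$, against $0.88$ for the likelihood fit of the same model. They point to ill-conditioned fitted matrices and to sensitivity to the empirical covariances. This raises the question of whether the difficulty would disappear with more data, finer bins and exact arithmetic.

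In this paper, we show that it need not. Consider a Gaussian field of Mat\'ern type with smoothness $\nu$, observed on an increasingly fine lattice in a cube, with error variance $\sigma_e^2\ge0$. Our main result, Theorem~\ref{thm:main}, identifies an event $E$ of positive probability and a threshold $\Phi>0$, both determined by the realization of the field, such that the following hold on $E$.
\begin{itemize}
\item If $\sigma_e^2<\Phi$, and in particular if there is no measurement error, the fitted nugget is exactly zero. The predictor then grows exponentially in $n^{1/d}$ over nearly the whole domain.
\item If $\sigma_e^2>\Phi$, the integrated squared prediction error is at least of order $(\log n)^{-2\nu}$. With the true covariance it decays as a power of $n$.
\item If the fitted nugget is replaced by the best possible value, the error is still at least of order $n^{-\nu/d}(\log n)^{-2\nu}$. With the true covariance and $\sigma_e=0$, it is $O(n^{-2\nu/d})$.
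\end{itemize}
The event $E$ is not a rare one. For $\nu>1/2$, it occurs whenever the mean square of the centered field is smaller on the boundary than over the domain. This has probability close to $1/2$ when the domain is large compared with the correlation range. The results hold even if every distinct distance has its own bin, so they are not caused by a loss of information in binning.

\subsection{Related Work}

Least squares fitting of non-negative kernel mixtures goes back to Shapiro and Botha (1991), and was developed by Genton and Gorsich (2002) and Choi, Li and Wang (2013), among others. Asymptotic theory is available for neighboring problems. Lahiri, Lee and Cressie (2002) studied parametric least squares on growing domains. Wang and Ghosh (2023) proved consistency of a sieve likelihood estimator on growing domains under an identifiability condition. Siviero, Chautru and Cl\'emen\c{c}on (2022) bounded the excess risk of plug-in kriging from a given set of input sites. The existence and finite support results of Siriwardana et al.\ (2026) concern their likelihood estimator. To our knowledge, the consistency of kriging with a least squares mixture fit has not been settled on a fixed domain.

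Fixed-domain theory has mostly shown kriging to be robust. Stein (1988) proved asymptotic efficiency under equivalent Gaussian measures, and Putter and Young (2001) treated estimated covariances. Tuo and Wang (2020) showed that a Mat\'ern kernel with the wrong smoothness still gives polynomial convergence on quasi-uniform designs. The nonparametric fit can therefore be far worse than a fixed, misspecified Mat\'ern model. Stein (1999) cautioned against both the Gaussian covariance and reliance on empirical variograms, and our results link these two cautions. Edge effects in empirical covariances are classical (Guyon, 1982). Here the relevant effect is a random slope at the origin, whose sign can force the fit to be analytic.

The instability that we use is related to the Runge phenomenon. Platte and Driscoll (2005) analyzed it for a single Gaussian kernel on an interval. Vazquez and Bect (2009) related the consistency of kriging to its Lebesgue constants. Platte, Trefethen and Kuijlaars (2011), building on Coppersmith and Rivlin (1992), proved that a method that converges very rapidly for analytic functions sampled at equally spaced points must be unstable. We borrow their idea of testing the method on polynomials that are small at the sites, and our square-root barrier has the same origin as theirs. The exponent in Theorem~\ref{thm:runge} is the one found by Byrne, Mills and Smith (1990) for polynomial interpolation of $|x|$. These results concern worst-case or specific data. We need divergence for almost every realization, with a kernel estimated from that realization, and we obtain it from a small-ball inequality that is uniform over mixtures.

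Section~\ref{sec:method} defines the procedure. Section~\ref{sec:wls} describes the fitted mixing measure, and Section~\ref{sec:krig} studies kriging with measures of that form. Section~\ref{sec:main} combines the two, and Section~\ref{sec:disc} discusses the scope of the results. Three technical lemmas are proved in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Sampling Model}

Let $d\ge2$ and $\D=[-1,1]^d$. We observe
\[
Y_i=\beta+Z(\s_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
where $\beta$ is an unknown constant and the same realization of $Z$ is used for all $n$.

\begin{assumption}[Field]\label{as:field}
$Z$ is a zero-mean stationary Gaussian field with continuous paths. For some $\nu>0$, its spectral density $\psi$ lies between two positive multiples of $(1+\|\omega\|^2)^{-\nu-d/2}$. The errors are independent $N(0,\sigma_e^2)$ variables, independent of $Z$, with $\sigma_e\ge0$.
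\end{assumption}

\begin{assumption}[Design]\label{as:design}
Write $m=n^{1/d}$. In the lattice design, the sites form the set $\{z_1,\dots,z_m\}^d$, where the $z_j$ are equally spaced from $-1$ to $1$. In the random design, they are independent and uniform on $\D$, and independent of the field and the errors.
\end{assumption}

\subsection{Gaussian Scale Mixtures and the WLS Estimator}

Let $K(\alpha,h)=e^{-h^2/\alpha^2}$ for $\alpha>0$ and $K(0,h)=1\{h=0\}$. A finite positive measure $\mu$ on $[0,U]$ defines the covariance function
\[
C_\mu(h)=\int K(\alpha,h)\,d\mu(\alpha),
\]
whose nugget is $\mu(\{0\})$. Assumption~\ref{as:field} holds for every Mat\'ern covariance. It also holds when the Mat\'ern mixing measure is restricted to $(0,U]$, so correctly specified models are included.

Choose bin endpoints $0=b_0<\dots<b_L=H$ and lags $h_k\in(b_{k-1},b_k]$, such as the midpoints, and put $h_0=0$. Let $N_k$ be the set of ordered pairs $(i,j)$ with $\|\s_i-\s_j\|\in(b_{k-1},b_k]$, and let $N_0=\{(i,i):i\le n\}$. Empty bins are omitted. The empirical covariances and the pair-count weights are
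\[
y_k=\frac1{|N_k|}\sum_{(i,j)\in N_k}(Y_i-\bar Y)(Y_j-\bar Y),\qquad w_k=\frac{|N_k|}{n^2}.
\]
Given a compact set $A_n\subset[0,U]$ of candidate ranges with $0\in A_n$, a WLS estimator $\hat\mu$ is any minimizer of
\begin{equation}\label{eq:wls}
\sum_{k=0}^Lw_k\{y_k-C_\mu(h_k)\}^2
\end{equation}
over finite positive measures on $A_n$. A minimizer exists because $A_n$ is compact and the term $k=0$ controls the total mass. We write $\hat C=C_{\hat\mu}$. With a finite grid $A_n$, this is the WLS estimator of Siriwardana et al.\ (2026).

\begin{assumption}[Bins and candidate ranges]\label{as:bins}
$U>0$ and $0<H\le2\sqrt d$ are fixed, and the largest bin width tends to zero. Every open subinterval of $(0,U)$ meets $A_n$ for all large $n$. In the random design, every bin has width at least $n^{-1/(3d)}$.
\end{assumption}

One may take $A_n=[0,U]$. On the lattice, one may use a separate bin for each distinct distance. Fixed bins and other weights are considered in Remark~\ref{rem:fixed}.

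\subsection{The Plug-in Predictor}

For a nonzero measure $\mu$ on $(0,U]$, let $\Sigma(\mu)$ have entries $C_\mu(\|\s_i-\s_j\|)$ and let $\mathbf c_\mu(\x)$ have entries $C_\mu(\|\x-\s_i\|)$. For a nugget $\tau\ge0$, define the linear map
\[
(T_{\mu,\tau}\mathbf u)(\x)=\bar u+\mathbf c_\mu(\x)^\top\{\Sigma(\mu)+\tau\mathbf I\}^{-1}(\mathbf u-\bar u\mathbf 1),\qquad \mathbf u\in\R^n.
\]
It is unchanged when $\mu$ and $\tau$ are multiplied by the same positive constant. For a function $\phi$, the notation $T_{\mu,\tau}\phi$ means that the map is applied to the values of $\phi$ at the sites.

Write $\hat\mu=\tau_n\delta_0+\mu_n$ with $\mu_n(\{0\})=0$. The plug-in predictor is $\hat Y=T_{\mu_n,\tau_n}\Y$, with $\hat Y=\bar Y$ if $\mu_n=0$. This is simple kriging of the residuals from the sample mean. We measure the error of a predictor $F$ by
\[
R(F)=\int_\D\{F(\x)-\beta-Z(\x)\}^2\,d\x.
\]
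Assumptions~\ref{as:field}--\ref{as:bins} are in force unless stated otherwise. The letters $c$ and $C$ denote positive constants that do not depend on $n$. The norm $\|\cdot\|_\infty$ is taken over $\D$, and the degree of a polynomial is its total degree.

\section{Theoretical Properties of the WLS Estimator}\label{sec:wls}

In this section, we show that the fit can exclude a whole interval of short ranges, however dense the data become. For $\alpha>0$, define
\[
S_n(\alpha)=\sum_{k\ge1}w_kK(\alpha,h_k),\qquad
\pi_\alpha(k)=\frac{w_kK(\alpha,h_k)}{S_n(\alpha)}\quad(k\ge1).
\]
Let $M_n(\alpha)$ and $\hat M_n(\alpha)$ be the means of $y_k$ and of $\hat C(h_k)$ under $\pi_\alpha$. Put $\lambda_n=w_0\{\hat C(0)-y_0\}$. The first lemma is deterministic.

\begin{lemma}\label{lem:record}
The function $\hat M_n$ is non-increasing, and $\lambda_n\ge0$. For every $\alpha\in A_n\setminus\{0\}$,
\begin{equation}\label{eq:kkt}
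S_n(\alpha)\{M_n(\alpha)-\hat M_n(\alpha)\}\le\lambda_n,
\end{equation}
with equality if $\alpha$ is in the support of $\hat\mu$. Consequently, if $\alpha>0$ is a support point and $\alpha<\alpha'\in A_n$, then
\[
M_n(\alpha)\ge M_n(\alpha')-\lambda_n/S_n(\alpha').
\]
\end{lemma}

\begin{proof}
For $\alpha<\alpha'$, the ratio $K(\alpha',h)/K(\alpha,h)$ increases with $h$, so $\pi_{\alpha'}$ is stochastically larger than $\pi_\alpha$. Since $\hat C$ is non-increasing, so is $\hat M_n$.

Adding mass at $\alpha\in A_n$ cannot decrease \eqref{eq:wls}. Hence $\sum_{k\ge0}w_k\{y_k-\hat C(h_k)\}K(\alpha,h_k)\le0$. At $\alpha=0$ this says $\lambda_n\ge0$, and at $\alpha>0$ it is \eqref{eq:kkt}. Rescaling $\hat\mu$ cannot decrease \eqref{eq:wls} either, so this continuous non-positive function of $\alpha$ has zero integral under $\hat\mu$. It therefore vanishes on the support. Finally,
\[
M_n(\alpha)\ge\hat M_n(\alpha)\ge\hat M_n(\alpha')\ge M_n(\alpha')-\lambda_n/S_n(\alpha').\qedhere
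\]
\end{proof}

Thus, up to a small correction, a range cannot be used if the smoothed empirical covariance is higher at some longer range. To pass to the limit, let $\bar Z$ be the average of $Z$ over $\D$ and put $\tilde Z=Z-\bar Z$. Let $v$ and $v_\partial$ be the averages of $\tilde Z^2$ over $\D$ and over its boundary $\partial\D$. For functions on $\D^2$, write
\[
\langle F,G\rangle=4^{-d}\iint_{\D^2}F(\s,\s')G(\s,\s')\,1\{\|\s-\s'\|\le H\}\,d\s\,d\s',
\]
where a function of distance is evaluated at $\|\s-\s'\|$. With $f(\s,\s')=\tilde Z(\s)\tilde Z(\s')$ and $K_\alpha=K(\alpha,\cdot)$, define
\begin{equation}\label{eq:E}
M(\alpha)=\frac{\langle f,K_\alpha\rangle}{\langle 1,K_\alpha\rangle},\qquad
E=\Big\{\sup_{0<\alpha\le U}M(\alpha)>v\Big\}.
\end{equation}

\begin{lemma}\label{lem:emp}
The following hold almost surely.
\begin{enumerate}
\item[(a)] $y_0\to v+\sigma_e^2$, and $\sum_{k\ge0}w_ky_k^2$ is bounded.
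\item[(b)] For every continuous $\chi$, we have $\sum_{k\ge1}w_k\chi(h_k)\to\langle1,\chi\rangle$ and $\sum_{k\ge1}w_ky_k\chi(h_k)\to\langle f,\chi\rangle$.
\item[(c)] $\lim_{h\downarrow0}\limsup_n\max_{k:\,0<h_k\le h}|y_k-v|=0$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:emp}. The next proposition describes the fit on $E$.

\begin{proposition}\label{prop:gap}
Almost surely on $E$, there are $\alpha_0>0$ and $N<\infty$ with the following property. For all large $n$ and every minimizer, $\mu_n$ is supported on at most $N$ points of $[\alpha_0,U]$. The total mass of $\mu_n$ converges to $v+\Phi$, where $\Phi$ is determined by $Z$ and
\[
\Phi\ge\sup_{0<\alpha\le U}M(\alpha)-v>0.
\]
If $\sigma_e^2<\Phi$, then $\tau_n=0$ for all large $n$. If $\sigma_e^2>\Phi$, then $\tau_n\to\sigma_e^2-\Phi$.
\end{proposition}

\begin{proof}
We fix a realization, on which the constants may depend. Comparison with $\mu=0$ shows that the minimum of \eqref{eq:wls} is bounded. Since $w_0=1/n$, it follows that $\lambda_n=O(n^{-1/2})$.

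We first exclude short ranges. Choose $\alpha_1\in(0,U)$ with $M(\alpha_1)=v+4\kappa$ and $\kappa>0$, and choose $\alpha_n'\in A_n$ converging to $\alpha_1$. By Lemma~\ref{lem:emp}(a,b), for large $n$,
\begin{equation}\label{eq:high}
M_n(\alpha_n')-\lambda_n/S_n(\alpha_n')\ge v+3\kappa.
\end{equation}
On the other hand, for any $h>0$,
\[
|M_n(\alpha)-v|\le\max_{0<h_k\le h}|y_k-v|
+e^{-3h^2/(4\alpha^2)}\,\frac{\sum_{k\ge1}w_k|y_k-v|}{\sum_{0<h_k\le h/2}w_k}.
\]
For fixed $h$, the last ratio is bounded for large $n$. Choosing first $h$ and then $\alpha_0<\alpha_1$ small, we obtain $M_n(\alpha)\le v+\kappa$ for all $\alpha\in(0,\alpha_0]$ and all large $n$. By Lemma~\ref{lem:record} and \eqref{eq:high}, $\hat\mu$ has no support in $(0,\alpha_0]$.

We next count the support points. Let $\theta_n$ be the mass of $\mu_n$. We have $\hat C(h_k)\ge\theta_ne^{-H^2/\alpha_0^2}$ for all $k$, so $\theta_n$ is bounded. The entire functions
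\[
G_n(u)=\sum_{k\ge1}w_k\{y_k-\hat C(h_k)\}e^{-uh_k^2}-\lambda_n
\]
are therefore uniformly bounded on compact subsets of $\mathbb C$. By \eqref{eq:kkt} and \eqref{eq:high}, $\hat M_n(\alpha_0)\ge\hat M_n(\alpha_n')\ge v+3\kappa$. Hence $G_n(\alpha_0^{-2})\le-2\kappa S_n(\alpha_0)\le-c$. Jensen's formula now bounds the number of zeros of $G_n$ in $[U^{-2},\alpha_0^{-2}]$. Each support point $\alpha$ of $\mu_n$ gives a zero at $\alpha^{-2}$.

Finally, let $\mu_*$ be a subsequential weak limit of $\mu_n$, and put $C_*=C_{\mu_*}$. Along the subsequence, $C_{\mu_n}\to C_*$ uniformly on $[0,H]$. Passing to the limit in \eqref{eq:kkt} and in its equality case gives
\[
\langle f-C_*,K_\alpha\rangle\le0\quad(0<\alpha\le U),\qquad\langle f-C_*,C_*\rangle=0.
\]
If another mixture $C_{**}$ on $(0,U]$ satisfies these conditions, then
\[
\langle C_*-C_{**},C_*-C_{**}\rangle=\langle f-C_{**},C_*\rangle+\langle f-C_*,C_{**}\rangle\le0.
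\]
Thus $C_*$ is determined by $Z$ on $[0,H]$, and $\theta_n\to C_*(0)$. Put $\Phi=C_*(0)-v$. The first condition gives $C_*(0)\ge\langle C_*,K_\alpha\rangle/\langle1,K_\alpha\rangle\ge M(\alpha)$. The nugget enters only the term $k=0$ of \eqref{eq:wls}, so $\tau_n=\max(y_0-\theta_n,0)$. Since $y_0-\theta_n\to\sigma_e^2-\Phi$, the last two claims follow.
\end{proof}

The threshold $\Phi$ is thus the amount by which the continuous part of the fit overshoots the variance of the realization. We now bound the probability of $E$.

\begin{proposition}\label{prop:prob}
\begin{enumerate}
\item[(a)] If $\nu>1/2$, then $E$ contains the event $\{v_\partial<v\}$, up to a null set.
\item[(b)] For the field $Z(\cdot/\rho)$, we have $P(v_\partial<v)\to1/2$ as $\rho\downarrow0$.
\item[(c)] For every $\nu>0$ and $\sigma_e\ge0$, we have $P(E\cap\{\Phi>\sigma_e^2\})>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
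(a) By Kolmogorov's criterion, the path is almost surely H\"older continuous of some order $\gamma>1/2$. As $\alpha\downarrow0$, the restriction $\|\s-\s'\|\le H$ has an exponentially small effect, and we drop it. Write
\[
f(\s,\s')=\tfrac12\tilde Z(\s)^2+\tfrac12\tilde Z(\s')^2-\tfrac12\{Z(\s)-Z(\s')\}^2,
\]
and recall that $\tilde Z^2-v$ integrates to zero over $\D$. Symmetry and the substitution $\s'=\s+\alpha\mathbf t$ give
\[
4^d\langle f-v,K_\alpha\rangle
=-\alpha^d\int_{\R^d}e^{-\|\mathbf t\|^2}\int_{\{\s\in\D:\ \s+\alpha\mathbf t\notin\D\}}\{\tilde Z(\s)^2-v\}\,d\s\,d\mathbf t+O(\alpha^{d+2\gamma}).
\]
Divided by $\alpha$, the inner integral is bounded by $C\|\mathbf t\|$ and converges to $\int_{\partial\D}(\mathbf t^\top\mathbf n)_+(\tilde Z^2-v)$, where $\mathbf n$ is the outward normal. Also, $\alpha^{-d}\langle1,K_\alpha\rangle$ has a positive limit. Dominated convergence yields
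\begin{equation}\label{eq:slope}
M(\alpha)=v+c\,(v-v_\partial)\,\alpha+o(\alpha),
\end{equation}
where $c>0$ depends only on $d$. This proves (a).

(b) Apply the notation to the rescaled field, and let $\sigma^2$ be its variance. Let $V$ and $V_\partial$ be the averages of $Z^2-\sigma^2$ over $\D$ and $\partial\D$, and let $\bar Z_\partial$ be the boundary average of $Z$. Then
\[
v-v_\partial=V-V_\partial+2\bar Z(\bar Z_\partial-\bar Z).
\]
Since $\psi$ is bounded and square integrable, $\bar Z$ and $V$ are $O_P(\rho^{d/2})$. Hence $v-v_\partial=-V_\partial+O_P(\rho^{d/2})$.

We have $V_\partial=\sum_je_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal variables and the $e_j$ are the eigenvalues of the covariance operator on $\partial\D$, taken with normalized surface measure. Continuity of the covariance at the origin gives $\sum_je_j^2\ge c\rho^{d-1}$. The restriction of the unscaled field to a coordinate hyperplane has a bounded spectral density. The operator of each face therefore has norm at most $C\rho^{d-1}$, and so $\max_je_j\le C\rho^{d-1}$. As $d\ge2$, it follows that $\max_je_j^2/\sum_je_j^2\to0$. By Lyapunov's theorem, the standardized $V_\partial$ is asymptotically normal. Its standard deviation is at least $c\rho^{(d-1)/2}$, which dominates the remainder.

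(c) The set of paths with $\sup_\alpha M(\alpha)-v>\sigma_e^2$ is open in $C(\D)$. By \eqref{eq:slope}, it contains every large multiple of a nonzero smooth function that has mean zero and vanishes on $\partial\D$. By Assumption~\ref{as:field}, the Cameron--Martin space of $Z$ contains all smooth functions on $\D$, so the law of $Z$ has full support in $C(\D)$. The claim follows from the lower bound on $\Phi$.
\end{proof}

\section{Theoretical Properties of Kriging with Gaussian Mixtures}\label{sec:krig}

Let $\Pa$ denote the set of probability measures on $[\alpha_0,U]$, where $0<\alpha_0\le U$. In this section, we study kriging uniformly over $\Pa$, so that the results apply to any data-dependent choice from this class. Constants may depend on $\alpha_0$ and $U$, but not on $\mu$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $P$ has degree at most $k$, where $k\ge1$, and $\|P\|_\infty=1$, then
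\begin{equation}\label{eq:remez}
\vol\{\x\in\D:|P(\x)|\le t\}\le4d\,\vol(\D)\,t^{1/k}.
\end{equation}
The next lemma collects the properties of the designs that we need. Put $J_n=m$ for the lattice, and $J_n=\lfloor c_dm\rfloor$ for the random design, where $c_d\in(0,1)$ is a sufficiently small constant.

\begin{lemma}\label{lem:design}
Almost surely, the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Let $J=J_n$ or, on the lattice, let $3\le J\le m$. For each $\x\in\D$, there are weights with $\sum_i|a_i^0|\le C^J$ such that $\sum_ia_i^0P(\s_i)=P(\x)$ for all $P$ of degree less than $J$.
\item[(b)] There are polynomials $P_i$ of degree at most $Cm$ with $P_i(\s_j)=1\{i=j\}$ and $\|P_i\|_\infty\le m^{Cm}$.
\item[(c)] Given the sites, the covariance matrix of $\Y$ has least eigenvalue at least $n^{-C}$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:design}. From now on, we condition on sites with these properties. We also use that $\|\Y\|\le n$ for all large $n$, almost surely. Let $g(\x)=e^{-\|\x\|^2/U^2}$. Kriging reproduces polynomial multiples of $g$ with great accuracy.

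\begin{lemma}\label{lem:repro}
Let $\mu\in\Pa$.
\begin{enumerate}
\item[(a)] The least eigenvalue of $\Sigma(\mu)$ is at least $m^{-Cm}$.
\item[(b)] Let $J$ be as in Lemma~\ref{lem:design}(a), $0\le\tau\le1/J!$ and $0<\eta<1$. If $P$ has degree at most $(1-\eta)J$ and $\phi=Pg$ has zero average over the sites, then
\[
\|T_{\mu,\tau}\phi-\phi\|_\infty\le C^JJ^{-\eta J/2}\|P\|_\infty.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite signed measure $\zeta$ on $\D$, let $Q_\alpha(\zeta)=\iint K(\alpha,\|\s-\s'\|)\,d\zeta(\s)\,d\zeta(\s')$ and $Q_\mu=\int Q_\alpha\,d\mu(\alpha)$. The spectral density of $K_\alpha$ is proportional to $\alpha^de^{-\alpha^2\|\omega\|^2/4}$. Hence $Q_\mu\ge(\alpha_0/U)^dQ_U$. Expanding $\exp(2\s^\top\s'/U^2)$ over multi-indices $\mathbf j$ gives
\[
Q_U(\zeta)=\sum_{\mathbf j}\frac{(2/U^2)^{|\mathbf j|}}{\mathbf j!}\Big(\int\s^{\mathbf j}g\,d\zeta\Big)^2.
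\]
If $P$ has degree at most $k$, its Chebyshev expansion shows that the absolute values of its monomial coefficients sum to at most $C^{k+1}\|P\|_\infty$. Therefore
\begin{equation}\label{eq:dual}
\Big(\int Pg\,d\zeta\Big)^2\le C^{k+1}\,k!\,\|P\|_\infty^2\,Q_\mu(\zeta).
\end{equation}
Taking $\zeta=\sum_ja_j\delta_{\s_j}$ and $P=P_i$ gives $a_i^2\le m^{Cm}\mathbf a^\top\Sigma(\mu)\mathbf a$, which proves (a).

For (b), fix $\x$ and put $\zeta_{\mathbf a}=\delta_\x-\sum_ia_i\delta_{\s_i}$. The kriging weights $\mathbf a=\{\Sigma(\mu)+\tau\mathbf I\}^{-1}\mathbf c_\mu(\x)$ minimize $Q_\mu(\zeta_{\mathbf a})+\tau\|\mathbf a\|^2$. We compare them with the weights $\mathbf a^0$ of Lemma~\ref{lem:design}(a). Since $\zeta_{\mathbf a^0}$ annihilates polynomials of degree less than $J$, Taylor's theorem gives
\[
\Big|\int e^{i\omega^\top\s}\,d\zeta_{\mathbf a^0}(\s)\Big|\le\frac{C^J\|\omega\|^J}{J!}.
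\]
The quantity $Q_\alpha(\zeta_{\mathbf a^0})$ is the mean square of the left side under $\omega\sim N(0,2\alpha^{-2}\mathbf I)$. For $\alpha\ge\alpha_0$, the mean of $\|\omega\|^{2J}$ is at most $C^JJ!$. Thus
\[
Q_\mu(\zeta_{\mathbf a})\le Q_\mu(\zeta_{\mathbf a^0})+\tau\|\mathbf a^0\|^2\le C^J/J!.
\]
Because $\phi$ has zero average over the sites, $\phi(\x)-T_{\mu,\tau}\phi(\x)=\int\phi\,d\zeta_{\mathbf a}$. Now apply \eqref{eq:dual} with $k=\lfloor(1-\eta)J\rfloor$, and use $J!/k!\ge(J/e)^{J-k}$.
\end{proof}

It follows that kriging amplifies any polynomial of suitable degree that is small at the sites and large elsewhere. The next lemma shows that the observed data are amplified almost as much, whichever mixture is used.

\begin{lemma}\label{lem:small}
Fix $\alpha_0$, $\varepsilon>0$, $B>1$ and $\eta\in(0,1/2)$. For each $n$, let $p$ be a polynomial of degree at most $(1-2\eta)J_n$, depending only on the sites, with $\max_i|p(\s_i)|\le1$ and $\|p\|_\infty\le B^m$. Put $\Omega=\{\x\in\D:|p(\x)|\ge e^{\varepsilon m}\}$. Almost surely, for all large $n$ and all $\mu\in\Pa$,
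\[
\vol\{\x\in\Omega:|T_{\mu,0}\Y(\x)|\le e^{-\varepsilon m}|p(\x)|\}\le\varepsilon.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:remez}, we can choose $\eta'\in(0,\eta]$ so that every polynomial $q$ of degree at most $\eta'J_n$ with $\|q\|_\infty=1$ satisfies $|q|\ge e^{-\varepsilon m/4}$ outside a set of volume $\varepsilon/2$. Let $r+1$ be the dimension of this space of polynomials. Then $r\ge cm^d$.

\emph{Conditional variances.} Fix $\mu$, and write $T=T_{\mu,0}$ and $T\mathbf u(\x)=\mathbf t(\x)^\top\mathbf u$. Let $1\le i\le r$, and let $\x_1,\dots,\x_{i-1}\in\D$ be arbitrary. We require that $\phi=pqg$ have zero average over the sites and that $T\phi(\x_j)=0$ for $j<i$. These are $i$ linear conditions on $q$, so they have a solution with $\|q\|_\infty=1$. Lemma~\ref{lem:repro}(b) gives $\|T\phi-\phi\|_\infty=o(1)$, uniformly in all these choices. Hence
\[
|T\phi(\x)|\ge ce^{-\varepsilon m/4}|p(\x)|
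\]
for all $\x\in\Omega$ outside a set of volume $\varepsilon/2$.

The vector of values of $\phi$ at the sites has norm at most $\sqrt n$ and is orthogonal to $\mathbf t(\x_1),\dots,\mathbf t(\x_{i-1})$. The distance of $\mathbf t(\x)$ from the span of these vectors is therefore at least $|T\phi(\x)|/\sqrt n$. By Lemma~\ref{lem:design}(c), for large $n$,
\begin{equation}\label{eq:sd}
\operatorname{sd}\{T\Y(\x)\mid T\Y(\x_1),\dots,T\Y(\x_{i-1})\}\ge e^{-\varepsilon m/2}|p(\x)|
\end{equation}
for all $\x\in\Omega$ outside a set of volume $\varepsilon/2$.

\emph{A fixed mixture.} Call $(\x_1,\dots,\x_r)\in\Omega^r$ admissible if \eqref{eq:sd} holds at $\x=\x_i$ for every $i$. This property does not depend on $\Y$. Define the random set
\[
\Gamma_\mu=\{\x\in\Omega:|T\Y(\x)|\le2e^{-\varepsilon m}|p(\x)|\}.
\]
Successive conditioning shows that an admissible sequence lies in $\Gamma_\mu^r$ with probability at most $(2e^{-\varepsilon m/2})^r$. If $\vol(\Gamma_\mu)>\varepsilon$, then choosing one point at a time shows that the admissible sequences in $\Gamma_\mu^r$ have volume at least $(\varepsilon/2)^r$. By Fubini's theorem,
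\begin{equation}\label{eq:ball}
P\{\vol(\Gamma_\mu)>\varepsilon\}\le\big\{4\vol(\D)\,\varepsilon^{-1}e^{-\varepsilon m/2}\big\}^r\le\exp(-cm^{d+1}).
\end{equation}

\emph{All mixtures.} Suppose that $\|\Y\|\le n$. By Lemma~\ref{lem:repro}(a), there is a constant $C_1$ with the following property: if two covariances in the class differ by at most $m^{-C_1m}$ on $[0,2\sqrt d]$, their predictors differ by at most $1$ on $\D$. The expansion
\begin{equation}\label{eq:taylor}
C_\mu(h)=\sum_{j\ge0}\frac{(-h^2)^j}{j!}\int\alpha^{-2j}\,d\mu(\alpha)
\end{equation}
shows that $C_\mu$ is determined to this accuracy by $O(m)$ moments, each given to $O(m\log m)$ binary digits. Hence $\Pa$ contains a net of this accuracy with at most $\exp(Cm^2\log m)$ elements. If the conclusion fails for $\mu$, then $\vol(\Gamma_{\mu'})>\varepsilon$ for a neighboring net point $\mu'$, because $e^{-\varepsilon m}|p|\ge1$ on $\Omega$. Since $d+1\ge3$, the bound \eqref{eq:ball} remains summable after a union bound over the net. The Borel--Cantelli lemma completes the proof.
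\end{proof}

We can now prove the uniform Runge phenomenon. Define
\[
I(t)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\},\qquad I^*(\x)=\max_{l\le d}I(x_l).
\]
The function $I^*$ is positive on $\D$ except at the origin.

\begin{theorem}\label{thm:runge}
Almost surely, for every $\alpha_0\in(0,U]$ and $\varepsilon>0$, the following hold for all large $n$, simultaneously for all $\mu\in\Pa$.
\begin{enumerate}
\item[(a)] In the lattice design, $|T_{\mu,0}\Y(\x)|\ge\exp[m\{I^*(\x)-\varepsilon\}]$ for all $\x\in\D$ outside a set of volume $\varepsilon$.
\item[(b)] In the random design, $|T_{\mu,0}\Y|\ge e^{cm}$ on a set of volume at least $c$, where $c>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat countably many $\alpha_0$ and $\varepsilon$, so we fix them.

(a) Put
\[
p(t)=e^{(1-\varepsilon)m}\prod_{j:\,|z_j|>3\eta}(t-z_j).
\]
Its degree is at most $(1-2\eta)m$ for large $m$, and $|p|\le(2e)^m$ on $[-1,1]$. Uniformly over $t\in[-1,1]$ at distance at least $m^{-2}$ from the zeros of $p$, comparison of the sum with an integral gives
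\[
\frac1m\log|p(t)|=1-\varepsilon+\frac12\int_{3\eta<|z|\le1}\log|t-z|\,dz+O\Big(\frac{\log m}m\Big).
\]
As $\eta\downarrow0$, the integral term converges uniformly to $I(t)-1$. For a sufficiently small fixed $\eta$, we therefore have $|p(z_j)|\le1$ at the nodes with $|z_j|\le3\eta$, while $p$ vanishes at the other nodes. Moreover, $|p(t)|\ge\exp[m\{I(t)-2\varepsilon\}]$ outside a set of length $2/m$.

Apply Lemma~\ref{lem:small} to $p(x_l)$ for each $l$. We obtain $|T_{\mu,0}\Y(\x)|\ge\exp[m\{I^*(\x)-3\varepsilon\}]$ outside a set of volume
\[
d\varepsilon+\vol\{\x:\min_lI(x_l)<3\varepsilon\}+o(1).
\]
Since $\varepsilon$ is arbitrary, (a) follows.

(b) We work near a corner of $\D$. Let $\ell(\x)=\sum_l(1-x_l)/(2d)\in[0,1]$ and $\Delta_\delta=\{\x\in\D:\ell(\x)\le\delta\}$. For small fixed $\delta$, this simplex has volume of order $\delta^d$ and eventually contains at most $C\delta^dn$ sites. By counting dimensions, there is a polynomial $p_1$ of degree at most $C\delta m$ that vanishes at these sites and has $\|p_1\|_\infty=1$. By \eqref{eq:remez},
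\[
|p_1|\ge\exp\{-Cm\delta\log(1/\delta)\}
\]
on at least half of $\Delta_{\delta/2}$.

Let $p_2$ be the Chebyshev polynomial of degree $k=\lfloor J_n/4\rfloor$, evaluated at $(1+\delta-2\ell)/(1-\delta)$. Then $|p_2|\le1$ on $\D\setminus\Delta_\delta$, $\|p_2\|_\infty\le C^m$, and $p_2\ge\frac12e^{k\sqrt\delta}$ on $\Delta_{\delta/2}$. Choose $\delta$ small, depending only on $d$. Since $\delta\log(1/\delta)=o(\sqrt\delta)$, the product $p=p_1p_2$ has degree at most $J_n/2$, is bounded by one at all sites, and satisfies $|p|\ge e^{cm}$ on half of $\Delta_{\delta/2}$. Lemma~\ref{lem:small}, with $\eta=1/4$ and a sufficiently small $\varepsilon$, gives (b).
\end{proof}

The usual response to an unstable kriging system is to add a nugget. We now show how little this can achieve. The following lemma is proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Almost surely, for all large $k$, every polynomial $P$ of degree at most $k$ satisfies $R(P)\ge ck^{-2\nu}$.
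\end{lemma}

We also use the theorem of Coppersmith and Rivlin (1992). For large $m$ and $\sqrt m\le k\le m-1$, there is a univariate polynomial $p$ of degree at most $k$ such that
\begin{equation}\label{eq:cr}
\max_j|p(z_j)|\le1,\qquad\max_{[-1,1]}|p|\ge\exp(ck^2/m).
\end{equation}

\begin{theorem}\label{thm:nugget}
Almost surely, for every $\alpha_0\in(0,U]$, $N<\infty$ and $B<\infty$, the following hold for all large $n$.
\begin{enumerate}
\item[(a)] In either design, $R(T_{\mu,\tau}\Y)\ge c(\log n)^{-2\nu}$ for all $\mu\in\Pa$ and all $\tau\ge n^{-B}$.
\item[(b)] In the lattice design, $R(T_{\mu,\tau}\Y)\ge c\,n^{-\nu/d}(\log n)^{-2\nu}$ for all $\mu\in\Pa$ with at most $N$ support points and all $\tau\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\tau\ge1/J!$, where $J\ge\log n$. The vector $\{\Sigma(\mu)+\tau\mathbf I\}^{-1}(\Y-\bar Y\mathbf 1)$ has $\ell_1$ norm at most $n^{3/2}J!$. Truncating \eqref{eq:taylor} at $j=3J$ therefore approximates the predictor by a polynomial of degree at most $6J$, with uniform error at most
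\[
n^{3/2}J!\,C^J/(3J)!\le e^{-J}.
\]
By Lemma~\ref{lem:poly}, $R(T_{\mu,\tau}\Y)\ge cJ^{-2\nu}$. The choice $J=\lceil\log n\rceil$ proves (a). The choice $J=J_0:=\lceil\sqrt m\log m\rceil$ proves (b) for $\tau\ge1/J_0!$.

For smaller $\tau$, we show that the predictor diverges. Let $J$ be the largest integer in $[J_0,m]$ with $\tau\le1/J!$, and put $k=\lfloor J/4\rfloor$. Fix $(\mu,\tau)$, and take $p$ from \eqref{eq:cr}. Consider the functions $\phi(\x)=p(x_1)q(x_2)g(\x)$ that have zero average over the sites, where $q$ has degree at most $k$. They form a space of dimension at least $k$.

The Legendre expansion shows that a polynomial of degree at most $k$ on $[-1,1]$ has supremum norm at most $k+1$ times its $L_2$ norm. Together with Lemma~\ref{lem:repro}(b) for $\eta=1/2$, this gives
\[
\|T_{\mu,\tau}\phi\|_{L_2(\D)}\ge cJ^{-2}\|p\|_\infty\|q\|_\infty
\ge e^{cJ^2/m}\Big\{\sum_i\phi(\s_i)^2\Big\}^{1/2}.
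\]
In the last step, powers of $n$ are absorbed because $J^2/m\ge\log^2m$. The first inequality also shows that $\phi$ is determined by its values at the sites. Hence $T_{\mu,\tau}:\R^n\to L_2(\D)$ has at least $k$ singular values that are at least $e^{cJ^2/m}$. By Lemma~\ref{lem:design}(c), the coordinates of $\Y$ along the corresponding right singular vectors have a joint density bounded by $n^{Ck}$. Thus
\begin{equation}\label{eq:ball2}
P\{\|T_{\mu,\tau}\Y\|_{L_2(\D)}\le n\}\le(n^Ce^{-cJ^2/m})^k\le\exp(-cJ\log^2m).
\end{equation}

For all pairs $(\mu,\tau)$ with this value of $J$, the least eigenvalue of $\Sigma(\mu)+\tau\mathbf I$ is at least $J^{-CJ}$. This follows from $\tau>1/(J+1)!$ if $J<m$, and from Lemma~\ref{lem:repro}(a) if $J=m$. These pairs are described by $2N+1$ bounded parameters, and $n\le J^{2d}$. They therefore contain a net with at most $\exp(CNJ\log J)$ elements whose predictors approximate all the others within $1$, uniformly on $\D$, when $\|\Y\|\le n$.

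The bound \eqref{eq:ball2} remains summable after a union bound over the net and over $J$. Almost surely, for all large $n$, every such predictor has $L_2$ norm at least $n-C$. Its error is then at least $n^2/2$, which completes the proof.
\end{proof}

\section{Inconsistency of the Plug-in Predictor}\label{sec:main}

We now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:field}--\ref{as:bins} hold. Let $E$ be the event in \eqref{eq:E}, and let $\Phi>0$ be the threshold in Proposition~\ref{prop:gap}. Almost surely on $E$, the following hold for every choice of WLS minimizers.
\begin{enumerate}
\item[(a)] Suppose that $\sigma_e^2<\Phi$. Then the fitted nugget is eventually zero. In the lattice design, for every $\varepsilon>0$ and all large $n$,
\[
|\hat Y(\x)|\ge\exp\big[n^{1/d}\{I^*(\x)-\varepsilon\}\big]
\]
outside a subset of $\D$ of volume $\varepsilon$. In the random design, eventually $|\hat Y|\ge\exp(cn^{1/d})$ on a set of volume at least $c$.
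\item[(b)] Suppose that $\sigma_e^2>\Phi$. Then, in either design, $R(\hat Y)\ge c(\log n)^{-2\nu}$ for all large $n$.
\item[(c)] In the lattice design, for any $\sigma_e\ge0$ and all large $n$,
\[
\inf_{\tau\ge0}R(T_{\mu_n,\tau}\Y)\ge c\,n^{-\nu/d}(\log n)^{-2\nu}.
\]
\end{enumerate}
Case (a) has positive probability for every $\nu>0$ and $\sigma_e\ge0$. Hence $\hat Y$ is inconsistent, and for any measurable choice of minimizers,
\[
\mathbb E\,R(\hat Y)\ge\exp(cn^{1/d})\qquad\text{for all large }n.
\]
If $\nu>1/2$, then $P(E)\ge P(v_\partial<v)$, and for the field $Z(\cdot/\rho)$ this lower bound tends to $1/2$ as $\rho\downarrow0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:gap}, the mass $\theta_n$ of $\mu_n$ has a positive limit. For large $n$, the measure $\mu_n/\theta_n$ belongs to $\Pa$ and has at most $N$ support points. Theorems~\ref{thm:runge} and~\ref{thm:nugget} hold on one event of probability one for all $\alpha_0$ and $N$, so they apply although these quantities are random.

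If $\sigma_e^2<\Phi$, then $\tau_n=0$ eventually, and Theorem~\ref{thm:runge} gives (a). If $\sigma_e^2>\Phi$, then $\tau_n/\theta_n$ has a positive limit, and Theorem~\ref{thm:nugget}(a) gives (b). Theorem~\ref{thm:nugget}(b) gives (c). The probability statements are Proposition~\ref{prop:prob}.

Since the path of $Z$ is bounded, (a) implies that eventually $R(\hat Y)\ge\exp(cn^{1/d})$, with $c$ depending only on $d$. The probability of this inequality thus has a positive lower limit, which gives the bound on the expectation.
\end{proof}

The remaining case, $\Phi=\sigma_e^2$, is impossible when $\sigma_e=0$ and has probability zero for all but countably many $\sigma_e$. For comparison, the best predictor under the true model has expected error bounded by a negative power of $n$ in all these settings, because local averaging already does. On the lattice with $\sigma_e=0$, its expected error is $O(n^{-2\nu/d})$ (Wu and Schaback, 1993).

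\begin{remark}[Fixed bins and general weights]\label{rem:fixed}
Suppose instead that the bins and lags are fixed. Let $w_0,\dots,w_L$ be any positive weights, possibly data dependent, whose ratios remain bounded. Each $y_k$ then has an almost sure limit $y_k^\infty$. Include the lag $k=0$ in the definition of $\pi_\alpha$. The proof of Lemma~\ref{lem:record} now gives $M_n(\alpha)\ge M_n(\alpha')$ for every support point $\alpha\ge0$ and every candidate $\alpha'>\alpha$.

Suppose that $y_1^\infty>y_0^\infty$. For small $\alpha'$, the first bin dominates the other positive lags, so $M_n(\alpha')-y_0$ is eventually bounded below by a positive constant on some fixed interval of ranges. In particular, $\hat\mu\ne0$. Meanwhile, $M_n(\alpha)-y_0\to0$ as $\alpha\downarrow0$, uniformly in large $n$. The support is therefore bounded away from zero, and Theorem~\ref{thm:runge} gives divergence.

For $\nu>1/2$, the derivation of \eqref{eq:slope} with an indicator kernel gives $y_1^\infty-v=c(v-v_\partial)b_1+o(b_1)$. When $\sigma_e=0$, the probability of divergence is thus at least $P(v_\partial<v)-o(1)$ as $b_1\downarrow0$, whatever weights of this kind are used.
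\end{remark}

\begin{remark}[Fitting the semivariogram]
Under Assumptions~\ref{as:field}--\ref{as:bins}, divergence also has positive probability when the mixture is fitted to the empirical semivariances $\hat\gamma_k$, $k\ge1$. Put $\gamma_\alpha=1-K_\alpha$, take $\pi_\alpha(k)\propto w_k\gamma_\alpha(h_k)\gamma_U(h_k)$, and let $M_n(\alpha)$ be the mean of $\hat\gamma_k/\gamma_U(h_k)$ under $\pi_\alpha$. Since $t/(e^t-1)$ is decreasing, $\gamma_\alpha/\gamma_{\alpha'}$ decreases with $h$ whenever $\alpha<\alpha'$. The fitted semivariogram divided by $\gamma_U$ is thus non-increasing, and the proof of Lemma~\ref{lem:record} again gives $M_n(\alpha)\ge M_n(\alpha')$ for support points $\alpha$ and candidates $\alpha'>\alpha$.

As in Lemma~\ref{lem:emp}(b), $M_n$ converges to
\[
M(\alpha)=\frac{\langle\tfrac12\{Z(\s)-Z(\s')\}^2+\sigma_e^2,\ \gamma_\alpha\rangle}{\langle\gamma_U,\gamma_\alpha\rangle}.
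\]
The convergence is uniform on $[0,U]$, because the numerators and denominators are monotone in $\alpha$ and have continuous limits. If $M(U)>M(0)$, the support is therefore eventually bounded away from zero. This inequality defines an open set of paths. The set contains all large multiples of the first coordinate function, by the symmetry of the cube and the strict increase of $h^2/\gamma_U(h)$. It thus has positive probability, and Theorem~\ref{thm:runge} applies.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that a correctly specified nonparametric covariance model, fitted by least squares, can give exponentially divergent predictions. Pairs at positive lags underrepresent the boundary. If the realization happens to be less variable there and is sufficiently smooth, the empirical covariance rises near the origin. A monotone least squares fit then overshoots the variance and discards all short ranges. The fitted kernel is analytic while the field is not, and kriging inherits the instability of polynomial interpolation. A diagonal correction of fixed or polynomially small size leaves at best a logarithmic rate.

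The results have some limitations. They are asymptotic, and $\alpha_0$ can be small, so they do not identify the cause of any particular finite-sample failure, including the one reported by Siriwardana et al.\ (2026). The value $1/2$ is a limiting lower bound on the probability of $E$, and for $\nu\le1/2$ we prove only that this probability is positive. We have not covered Bessel or spline bases, kriging from local neighborhoods, or shrinking bins with weights that concentrate at the origin, as those of Cressie (1985) can. Finally, Lemma~\ref{lem:record} is specific to least squares, so Theorem~\ref{thm:main} does not count against the nonparametric maximum likelihood estimator.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math.\ USSR Izv.} 7, 345--356.
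\item Byrne, G.~J., Mills, T.~M. and Smith, S.~J. (1990). On Lagrange interpolation with equidistant nodes. \emph{Bull.\ Austral.\ Math.\ Soc.} 42, 81--89.
\item Choi, I., Li, B. and Wang, X. (2013). Nonparametric estimation of spatial and space-time covariance function. \emph{J.\ Agric.\ Biol.\ Environ.\ Stat.} 18, 611--630.
\item Coppersmith, D. and Rivlin, T.~J. (1992). The growth of polynomials bounded at equally spaced points. \emph{SIAM J.\ Math.\ Anal.} 23, 970--983.
\item Cressie, N. (1985). Fitting variogram models by weighted least squares. \emph{Math.\ Geol.} 17, 563--586.
\item Genton, M.~G. and Gorsich, D.~J. (2002). Nonparametric variogram and covariogram estimation with Fourier--Bessel matrices. \emph{Comput.\ Statist.\ Data Anal.} 41, 47--57.
\item Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. \emph{Biometrika} 69, 95--105.
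\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.} 58, 13--30.
\item Lahiri, S.~N., Lee, Y. and Cressie, N. (2002). On asymptotic distribution and asymptotic efficiency of least squares estimators of spatial variogram parameters. \emph{J.\ Statist.\ Plann.\ Inference} 103, 65--85.
\item Platte, R.~B. and Driscoll, T.~A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J.\ Numer.\ Anal.} 43, 750--766.
\item Platte, R.~B., Trefethen, L.~N. and Kuijlaars, A.~B.~J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.} 53, 308--318.
\item Putter, H. and Young, G.~A. (2001). On the effect of covariance function estimation on the accuracy of kriging predictors. \emph{Bernoulli} 7, 421--438.
\item Shapiro, A. and Botha, J.~D. (1991). Variogram fitting with a general class of conditionally nonnegative definite functions. \emph{Comput.\ Statist.\ Data Anal.} 11, 87--96.
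\item Siriwardana, M., Song, H., Bao, L. and Berg, S. (2026). Mixture-based nonparametric estimation of spatial covariance functions with applications to HIV key population size estimation across Sub-Saharan Africa. arXiv:2609.10646.
\item Siviero, E., Chautru, E. and Cl\'emen\c{c}on, S. (2022). A statistical learning view of simple kriging. arXiv:2202.07365.
\item Stein, M.~L. (1988). Asymptotically efficient prediction of a random field with a misspecified covariance function. \emph{Ann.\ Statist.} 16, 55--63.
\item Stein, M.~L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.
\item Tuo, R. and Wang, W. (2020). Kriging prediction with isotropic Mat\'ern correlations: robustness and experimental designs. \emph{J.\ Mach.\ Learn.\ Res.} 21(187), 1--38.
\item Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab.\ Appl.} 16, 264--280.
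\item Vazquez, E. and Bect, J. (2009). Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.
\item Wang, Y. and Ghosh, S.~K. (2023). Nonparametric estimation of isotropic covariance function. \emph{J.\ Nonparametr.\ Stat.} 35. Also arXiv:2604.22320.
\item Wu, Z. and Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. \emph{IMA J.\ Numer.\ Anal.} 13, 13--27.
\end{list}}

\appendix
\section{Appendix}

\subsection{Proof for Lemma~\ref{lem:emp}}\label{app:emp}

\begin{proof}
Condition on $Z$, and write $\tilde Y_i=Y_i-\bar Y$. Riemann sums or Hoeffding's inequality, together with Gaussian tail bounds for the errors, give $\bar Y\to\beta+\bar Z$ and $y_0\to v+\sigma_e^2$ almost surely. They also give
\[
\frac1n\sum_i\phi(\s_i)\to2^{-d}\int_\D\phi,\qquad
\frac1n\sum_i\tilde Y_i\phi(\s_i)\to2^{-d}\int_\D\tilde Z\phi
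\]
for a countable dense set of continuous $\phi$, and hence for all of them. Jensen's inequality gives $\sum_kw_ky_k^2\le n^{-2}\sum_{i,j}\tilde Y_i^2\tilde Y_j^2=y_0^2$. This proves (a).

For any array $F_{ij}$, the Cauchy--Schwarz inequality gives
\[
\Big|n^{-2}\sum_{i,j}F_{ij}\tilde Y_i\tilde Y_j\Big|\le y_0\Big(n^{-2}\sum_{i,j}F_{ij}^2\Big)^{1/2}.
\]
In (b), we may therefore add the diagonal and replace each assigned lag by the actual distance. The kernel $\chi(\|\s-\s'\|)1\{\|\s-\s'\|\le H\}$ is bounded and almost everywhere continuous. By the same inequality, we may approximate it in $L_2(\D^2)$ by finite sums of products of continuous functions. For such sums the limit follows from the first display. The same argument applies without the factors $\tilde Y_i\tilde Y_j$.

For (c), consider first the lattice. For large $n$, each $y_k$ with $0<h_k\le h$ is a convex combination of averages over pairs with a fixed nonzero displacement of length at most $2h$. Each such average involves at least $(1-Ch)n$ pairs. By uniform continuity, its signal part differs from $v$ by an amount that vanishes as $n\to\infty$ and then $h\downarrow0$. The terms involving the errors are centered linear and quadratic Gaussian forms with variance $O(1/n)$. Their exponential tails and a union bound over the $O(n)$ displacements show that they tend to zero uniformly, almost surely. Replacing $\beta+\bar Z$ by $\bar Y$ has a uniformly vanishing effect.

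In the random design, center first at $\beta+\bar Z$. Then $y_k$ is a ratio of two U-statistics of order two. For small $h$, the denominator has mean at least $cn^{-1/3}$, by Assumption~\ref{as:bins}. Truncate the errors symmetrically at $\log n$, which eventually changes none of them. Hoeffding's (1963) inequality for U-statistics shows that all numerators and denominators are eventually within $n^{-2/5}$ of their means. The ratio of the means is an average of $\tilde Z(\s)\tilde Z(\s')$ over the pairs in the bin, and is close to $v$ by the same continuity argument. The same bounds show that the bin averages of $Y_i$ are uniformly bounded, so centering at $\bar Y$ again has a vanishing effect.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:design}}\label{app:design}

\begin{proof}
On the lattice, we can select $J$ equally spaced nodes among $z_1,\dots,z_m$ with spacing at least $1/J$. Their univariate Lagrange polynomials are bounded on $[-1,1]$ by
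\[
\frac{(2J)^{J-1}}{j!\,(J-1-j)!}\le C^J,\qquad j=0,\dots,J-1.
\]
Tensor products give (a), and the case $J=m$ gives (b).

In the random design, put $J=J_n$. By \eqref{eq:remez}, for every nonzero $P$ of degree less than $J$, the set $\{|P|>(8d)^{-J}\|P\|_\infty\}$ occupies at least half of $\D$. These sets are positivity sets of polynomials of degree at most $2J$, so they form a class of Vapnik--Chervonenkis dimension at most $V=(2J+1)^d$. By the inequality of Vapnik and Chervonenkis (1971), the probability that one of them contains no site is at most $C(2en/V)^Ve^{-cn}$, with absolute constants. This is summable if $c_d$ is small. Hence eventually
\[
\|P\|_\infty\le(8d)^J\max_i|P(\s_i)|
\]
for all such $P$, and the Hahn--Banach theorem gives (a).

For (b), take $k\le Cm$ such that the polynomials of degree at most $k$ form a space of dimension at least $n$. For each $i$, use only the other sites to choose measurably a polynomial in this space that vanishes at them and has supremum norm one. By independence and \eqref{eq:remez}, its absolute value at $\s_i$ is at most $n^{-3k}$ with probability at most $4dn^{-3}$. A union bound and the Borel--Cantelli lemma exclude this for all $i$ and all large $n$. Dividing by the value at $\s_i$ gives $P_i$.

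For (c), the sites in either design are eventually separated by at least $\delta=n^{-4/d}$. In the random design, this fails with probability $O(n^{-2})$. Let $\chi$ be smooth and supported in the ball of radius $1/3$, with $\chi(0)=1$. For $\mathbf a\in\R^n$, put $F=\sum_ia_i\chi\{(\cdot-\s_i)/\delta\}$. The summands have disjoint supports, so the Sobolev norm of $F$ of order $\lceil\nu+d/2\rceil$ is at most $n^C\|\mathbf a\|$. Fourier inversion, the Cauchy--Schwarz inequality and the lower bound on $\psi$ give
\[
\|\mathbf a\|^2=\sum_ia_iF(\s_i)
\le C\Big\{\operatorname{Var}\sum_ia_iZ(\s_i)\Big\}^{1/2}\Big(\int|\hat F|^2/\psi\Big)^{1/2}
\le n^C\|\mathbf a\|\Big\{\operatorname{Var}\sum_ia_iZ(\s_i)\Big\}^{1/2}.
\]
Independent measurement error only increases the variance, so (c) follows.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:poly}}\label{app:poly}

\begin{proof}
Divide $\D$ into $(2k+2)^d$ equal cubes. Place in each a rescaled translate of one nonzero smooth function supported inside the unit cube. Every $F$ in the span of these functions satisfies $\|\nabla F\|_2\le Ck\|F\|_2$. At least half of $\int|\hat F|^2$ therefore comes from $\|\omega\|\le2Ck$, and
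\[
\operatorname{Var}\int FZ\ge ck^{-2\nu-d}\|F\|_2^2.
\]
The polynomials of degree at most $k$ form a space of dimension at most $(k+1)^d$. Hence the span contains a subspace of dimension $k^d$ that is orthogonal to them. For every such polynomial $P$, the error $R(P)$ is at least the squared norm of the projection of $Z$ onto this subspace. That squared norm stochastically dominates $ck^{-2\nu-d}\chi^2_{k^d}$. Since $P(\chi^2_{k^d}<k^d/2)$ is summable in $k$, the Borel--Cantelli lemma gives the result.
\end{proof}

\end{document}
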